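\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,mathtools,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\title[Failure of the mean field limit for the unitary Dyson model]{Non-uniqueness and failure of the mean field limit for the unitary Dyson Brownian motion with an unbounded drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand\N{\mathbb N}
\newcommand\Z{\mathbb Z}
\newcommand\R{\mathbb R}
\newcommand\T{\mathbb T}
\newcommand\E{\mathbb E}
\newcommand\mP{\mathbb P}
\newcommand\mesT{\mathcal P(\mathbb T)}
\newcommand\X{\mathcal X}
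\newcommand\cO{\mathcal O}
\newcommand\cM{\mathcal M}
\newcommand\bS{\mathbf S}
\newcommand\eps{\varepsilon}
\newcommand\av[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\cotan}{cotan}
\DeclareMathOperator{\sign}{sign}
\numberwithin{equation}{section}

\begin{document}

\begin{abstract}
In this paper, we exhibit a limit to the drifts that can be added to the unitary Dyson Brownian motion without losing its mean field theory.
Given a smooth positive initial density and deterministic initial positions which approximate it, we construct a time dependent drift whose $L^p$ norms are $O(p\log^3p)$ as $p\to\infty$, uniformly in time, and for which the Dyson equation on the circle has a continuum of solutions. These solutions are bounded from below and are as integrable as the drift.
The system of $N$ particles is well posed for every $N$, but it does not converge: each of these solutions is the limit of the empirical measure along a subsequence. The drift can be chosen so that these limits approximate any finite family of prescribed continuous paths with the given starting point.
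Finally, we show that a solution which is bounded from below is unique when the drift is continuous in time with values in VMO, a class in which the $L^p$ norms are $O(p)$.
\end{abstract}

\maketitle

{\footnotesize\tableofcontents}

\section{Introduction}
In this paper we study the unitary Dyson Brownian motion \cite{dyson,cepa} when the particles are also pushed by an exterior drift $b(t,x)$. For $b=0$, Bertucci and Pesce \cite{BP} proved a comparison principle for the primitive of the limit equation, called the Dyson equation on the circle. They deduced the uniqueness of its viscosity solution and the convergence of the system of particles. One of their motivations is that this method uses no explicit formula, so that it can accommodate drifts. It is then natural to ask how general these drifts can be.

The known results mostly concern the real line. Uniqueness for continuous drifts with a one-sided Lipschitz bound is due to Bertucci, Debbah, Lasry and Lions \cite{BDLL,BLL}; see also \cite{LLX} for an approach by gradient flows and \cite[Section 5]{BLL} for some more singular drifts. For Lipschitz drifts, an $L^\infty$ regularization is proved in \cite{BLL} and H\"older estimates are proved by Pesce \cite{pesce}, who also settles the question of uniform convergence to equilibrium raised in \cite{BP}. Control problems and large deviations lead to much rougher drifts, which are only square integrable with respect to the solution. Bertucci, Lions and Souganidis \cite{BLS} point out that well-posedness for general controls is mostly open. There are reasons to hope for it when $b$ is integrable enough. The system of particles is then well posed, the equation is parabolic where the density is positive, and in dimension one even the plain continuity equation has at most one positive solution with enough integrability (Remark \ref{rem:transport}).

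We show that on the circle this hope fails, even for drifts which are almost exponentially integrable. Our main result is Theorem \ref{th:main}. We fix a smooth positive initial density and a sequence of deterministic initial positions which approximate it. We construct a drift such that
$$\sup_{0\le t\le T}\|b(t,\cdot)\|_{L^p(\T)}\le Cp\log^3(e+p)\quad\text{for all }1\le p<\infty,$$
and for which the Dyson equation has a continuum of solutions. They satisfy the same bound and stay above a positive constant. Neither the particles nor smooth approximations of the drift select one of them. Indeed, each is the limit in probability of the empirical measure along a subsequence, and each is a limit of classical solutions whose drifts converge to $b$ in every $L^p$. Moreover, finitely many continuous paths of measures starting from the initial density can be prescribed in advance, and each is then uniformly close to one of these limits. To our knowledge, no example of non-uniqueness or of non-convergence was known for the Dyson model with a drift of finite energy.

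The construction starts from the reason why the comparison principle holds. At a maximum of the difference of two primitives, the two densities are equal and the drift cancels. Where the densities differ, we shall see that a rapidly oscillating travelling wave in the drift carries them at different mean speeds, which we can prescribe. So we force the densities to differ almost everywhere. They then have to jump across each other, and each jump creates a logarithmic singularity in the Hilbert transform. The main estimate says that an error of size $L$ in the velocities can be absorbed by a drift of size $L\log^2L$. This explains the integrability that we reach.

The general scheme is that of convex integration, in the form developed in \cite{MS,DLS} and, with unbounded laminates, in \cite{AFS}. It has produced non-uniqueness for continuity equations \cite{MoS} and for nonlinear Fokker--Planck equations \cite{Lu}. Lack of selection for transport equations, by smoothing or by vanishing diffusivity, was shown in \cite{CCSp,DLG,CCS}, and we borrow from this literature the idea of favouring different solutions at different scales. These examples use divergence free fields in dimension at least two. Here such fields are not available, and it is the repulsion between the particles which makes non-uniqueness possible.

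Finally, we discuss how much room is left. If the drift is continuous in time with values in VMO, a solution which is bounded from below is unique (Proposition \ref{prop:vmo}). Such drifts may be unbounded, and their $L^p$ norms are $O(p)$. The moments in our example exceed this bound by at most a logarithmic factor. Let us stress that our drift depends on time, and that we make no claim about autonomous drifts or about general bounded measurable drifts.

\section{The Dyson model with a drift: particles in interaction}

\subsection{The model and notation}
We fix $T>0$ and we write $\T=\R/2\pi\Z$, $Q=[0,T]\times\T$ and $\R^N_>=\{x\in\R^N: x_1<\dots<x_N<x_1+2\pi\}$. Given a Borel function $b:Q\to\R$ and independent Brownian motions $(B^i)_{1\le i\le N}$, we consider the system
\begin{equation}\label{eq:sde}
d\lambda^i_t=A^i(\lambda_t)\,dt+b(t,\lambda^i_t)\,dt+\frac{2}{\sqrt N}\,dB^i_t,\qquad A^i(x)=\frac1N\sum_{j\ne i}\cotan\frac{x_i-x_j}{2}.
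\end{equation}
A solution is required to stay in $\R^N_>$ and to satisfy $\sum_i\int_0^Tb(t,\lambda^i_t)^2dt<\infty$ almost surely. For $b=0$ there is a unique strong solution from every starting point in $\R^N_>$, see \cite{cepa} or \cite[Theorem 2.3]{BP}. The empirical measure is $\mu_N(t)=\frac1N\sum_i\delta_{\lambda^i_t}\in\mesT$.

We write $\av f=\frac1{2\pi}\int_\T f$. Densities, $L^p$ norms and Fourier coefficients are all taken with respect to $dx/2\pi$, so that the uniform measure has density $1$. The Hilbert transform
$$H[u](x)=\frac1{2\pi}\,P.V.\int_\T\cotan\frac{x-y}{2}\,u(y)\,dy$$
is the Fourier multiplier $-i\sign(m)$. The Dyson equation with drift $b$ is
\begin{equation}\label{eq:dyson}
\partial_tu+\partial_x\big(u\,(H[u]+b)\big)=0\ \text{ in }(0,T)\times\T,\qquad u(0,\cdot)=u_0.
\end{equation}
For $b\in C([0,T],L^4(\T))$, we call solution a path of probability densities $u\in C([0,T],L^4(\T))$ which satisfies \eqref{eq:dyson} in the sense of distributions.

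For a function $f$ on $Q$ we set
\begin{gather*}
\|f\|_{(p)}=\sup_{t}\|f(t,\cdot)\|_{L^p},\qquad \|f\|_\X=\sup_{1\le p<\infty}\frac{\|f\|_{(p)}}{p\log^3(e+p)},\\
\|f\|_*=\sup_t\sup_{0\le x\le2\pi}\left|\int_0^xf(t,y)\,dy\right|.
\end{gather*}
Let $\X$ be the Banach space of the functions which are in $C([0,T],L^p(\T))$ for all $p<\infty$ and satisfy $\|f\|_\X<\infty$. Expanding the exponential, we see that $\sup_t\av{\exp(|f(t,\cdot)|^\gamma)}<\infty$ for all $f\in\X$ and $0<\gamma<1$. On $C([0,T],\mesT)$ we use the distance $d(\mu,\nu)=\sup_tW_1(\mu(t),\nu(t))$, where $W_1$ is the Wasserstein distance. For paths of densities we have $d(u,u')\le\|u-u'\|_*$.

In the whole paper, $u_0$ is a smooth positive probability density, and the initial positions are deterministic and satisfy
\begin{equation}\label{eq:init}
0\le\lambda^1_0<\dots<\lambda^N_0<2\pi,\qquad \mu_N(0)\underset{N\to\infty}{\longrightarrow}u_0\ \text{ weakly}.
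\end{equation}

\subsection{Well-posedness of the model}
In this subsection $N$ is fixed and the constants may depend on $N$ and $T$. The arguments are classical and go back to Zvonkin \cite{zvonkin} and Khasminskii \cite{khas}. We give them because the interaction is singular and because we need an estimate in the weak norm $\|\cdot\|_*$.

\begin{lemma}\label{lem:occ}
Let $\lambda$ solve \eqref{eq:sde} with $b=0$, starting at time $s$ from a point of $\R^N_>$. For $f\in C([0,T],L^2(\T))$, $s\le t\le T$ and $1\le i\le N$ we have
\begin{align}
\E\int_s^t|f(r,\lambda^i_r)|\,dr&\le C(t-s)^{1/4}\|f\|_{(2)},\label{eq:occ1}\\
\E\sup_{s\le t'\le t}\left|\int_s^{t'}f(r,\lambda^i_r)\,dr\right|&\le C\|f\|_*^{1/2}\|f\|_{(2)}^{1/2},\label{eq:occ2}
\end{align}
where $C$ does not depend on $s$, $t$ or the starting point.
\end{lemma}

\begin{proof}
Let $U(x)=\frac1{2N}\sum_{i<j}(x_j-x_i-2\pi(j-i)/N)^2$. This function and its gradient are bounded on $\R^N_>$, and
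\begin{align*}
\frac2N\Delta U+A\cdot\nabla U&=\frac{2(N-1)}N+\frac1N\sum_{i<j}\Big(x_j-x_i-\frac{2\pi(j-i)}N\Big)\cotan\frac{x_j-x_i}2\\
&\le C-\frac\pi{N^2}\sum_{i<j}\Big|\cotan\frac{x_j-x_i}2\Big|,
\end{align*}
because $2\pi(j-i)/N$ is at distance at least $2\pi/N$ from $0$ and $2\pi$. By It\^o's formula, $\E\int_s^T|A^i(\lambda_r)|dr\le C$.

Assume that $f$ is smooth. Let $G_r$ be the heat kernel of $\frac2N\partial_{xx}$ on $\T$, and let $\phi(r)=\int_r^tG_{r'-r}*f(r')\,dr'$, so that $\partial_r\phi+\frac2N\partial_{xx}\phi=-f$. It\^o's formula gives
$$\int_s^{t'}f(r,\lambda^i_r)dr=\phi(s,\lambda^i_s)-\phi(t',\lambda^i_{t'})+\int_s^{t'}\partial_x\phi(r,\lambda^i_r)\Big(A^i(\lambda_r)dr+\frac2{\sqrt N}dB^i_r\Big).$$
Hence the left side of \eqref{eq:occ2} is at most $C\sup_r\|\phi(r)\|_{C^1}$. The Cauchy--Schwarz inequality and an integration by parts give respectively
$$\|G_r*f(r')\|_{C^1}\le Cr^{-3/4}\|f\|_{(2)},\qquad \|G_r*f(r')\|_{C^1}\le Cr^{-1}\|f\|_*.$$
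The first bound yields \eqref{eq:occ1} for smooth $f\ge0$. The geometric mean of the two bounds is integrable in $r$ and yields \eqref{eq:occ2} for smooth $f$.

For $r>s$ the law of $\lambda_r$ is absolutely continuous, by Girsanov's theorem applied up to the exit times of compact subsets of $\R^N_>$. So \eqref{eq:occ1} extends to all $f$ by mollification and Fatou's lemma. Then \eqref{eq:occ2} extends by density.
\end{proof}

\begin{proposition}[Well-posedness]\label{prop:wp}
Let $b\in C([0,T],L^4(\T))$ and $\lambda_0\in\R^N_>$. Then \eqref{eq:sde} has a weak solution on $[0,T]$, which is unique in law. Its law $\mP_b$ has a density $Z_b$ with respect to $\mP_0$, and $\E_0[Z_b^2]$ is bounded in terms of $N$, $T$ and $\|b\|_{(4)}$.
\end{proposition}

\begin{proof}
Let $V_t=\sum_i\int_0^tb(r,\lambda^i_r)^2dr$ and $K>0$. By \eqref{eq:occ1} applied to $b^2$, the expected increment of $KV$ over a short enough time interval is at most $1/2$, whatever the starting time and point. Khasminskii's lemma \cite{khas} says that the exponential of this increment then has expectation at most $2$. By the Markov property, $\E_0[e^{KV_T}]$ is bounded in terms of $K$, $N$, $T$ and $\|b\|_{(4)}$. So the Girsanov density $Z_b$ which adds the drift $b$ has mean one and satisfies the stated bound, and $Z_b\mP_0$ is the law of a solution.

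Conversely, given a solution, we remove the drift by Girsanov's theorem up to the time at which $V$ reaches a level $M$. By uniqueness for $b=0$, its law agrees with $Z_b\mP_0$ up to this time. We let $M\to\infty$ and use that $V_T<\infty$.
\end{proof}

For fixed $N$, the particles do not feel fast oscillations of the drift.

\begin{proposition}\label{prop:weak}
Let $\bar b$ be smooth, let $F$ be bounded and continuous on $C([0,T],\R^N)$ and let $\eps>0$. There exists $\delta>0$ such that $|\E_b[F]-\E_{\bar b}[F]|\le\eps$ for all $b\in\X$ with $\|b-\bar b\|_\X\le1$ and $\|b-\bar b\|_*\le\delta$.
\end{proposition}

\begin{proof}
Let $\|b_l-\bar b\|_\X\le1$ and $\|b_l-\bar b\|_*\to0$, and let $e^i_l(t)=\int_0^t(b_l-\bar b)(r,\lambda^i_r)dr$. By \eqref{eq:occ2}, $\sup_t|e_l(t)|\to0$ in probability under $\mP_0$. The same holds under $\mP_{b_l}$, since $\E_0[Z_{b_l}^2]$ is bounded.

For a continuous path $g$ with $g(0)=0$, let $\Gamma(g)$ be the solution in $\R^N_>$ of
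$$x_i(t)=\lambda^i_0+\int_0^t\big(A^i(x(r))+\bar b(r,x_i(r))\big)dr+g_i(t),$$
when it exists on $[0,T]$. The vector field is locally Lipschitz, so $\Gamma$ is defined and continuous on an open set of paths. By Proposition \ref{prop:wp} for $\bar b$, this set contains $2B/\sqrt N$ almost surely. Under $\mP_{b_l}$ we have $\lambda=\Gamma(2B/\sqrt N+e_l)$ for a Brownian motion $B$. The continuous mapping theorem shows that $\mP_{b_l}$ converges weakly to $\mP_{\bar b}$.
\end{proof}

\subsection{Convergence towards a smooth solution}
We also need the mean field limit in the smooth case. It follows from the well-known monotonicity of the interaction, see for instance \cite{LLX} and \cite[Section 2.6]{BDLL} on the line.

\begin{proposition}\label{prop:smooth}
Let $b$ be smooth and let $u$ be a smooth positive solution to \eqref{eq:dyson} on $Q$. Under \eqref{eq:init}, we have $\E_b[d(\mu_N,u)]\to0$ as $N\to\infty$.
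\end{proposition}

\begin{proof}
For $m\in\R$, define $X(0,m)$ by $\int_0^{X(0,m)}u_0=2\pi m$, and let $\partial_tX=(H[u]+b)(t,X)$. Then $X$ is smooth, $\partial_mX>0$, $X(t,m+1)=X(t,m)+2\pi$, and $X(t,\cdot)$ sends the Lebesgue measure of $[0,1]$ to $u(t,\cdot)$. Hence
$$H[u](t,X(t,m))=P.V.\int_{\R/\Z}\cotan\frac{X(t,m)-X(t,m+s)}2\,ds.$$
The integrand is the sum of a smooth periodic function of $s$ and of a multiple of $\cotan(\pi s)$. The latter has zero principal value and zero sum over $s=1/N,\dots,(N-1)/N$. So the points $x_i(t)=X(t,i/N)$ satisfy $\dot x_i=A^i(x)+b(t,x_i)+O(1/N)$, uniformly in $i$ and $t$.

The field $A$ is the gradient of $\frac2N\sum_{i<j}\log\sin\frac{x_j-x_i}2$, which is concave on the convex set $\R^N_>$. So $(A(\lambda)-A(x))\cdot(\lambda-x)\le0$, and $Y_t=\frac1N\sum_i(\lambda^i_t-x_i(t))^2$ satisfies
$$dY_t\le C(Y_t+1/N)\,dt+dM_t,$$
where $C$ does not depend on $N$ and $M$ is a local martingale with quadratic variation $16N^{-2}\int_0^tY_rdr$. By \eqref{eq:init} and the positivity of $u_0$, $Y_0\to0$. The inequalities of Gronwall and Doob give $\E_b[\sup_tY_t]\to0$. We conclude since $d(\mu_N,u)\le\sup_tY_t^{1/2}+C/N$.
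\end{proof}

\section{Study of approximate solutions of the Dyson equation}

The goal of this section is to perturb $n$ smooth paths of densities so that they nearly solve \eqref{eq:dyson} with one and the same drift.

\subsection{Notation}
We fix $n\ge1$ and $\kappa>0$, and $|\cdot|$ is the maximum norm. A \emph{state} is a point
$$S=(u,h,j,b)\in\cO:=(\kappa,\infty)^n\times\R^n\times\R^n\times\R.$$
It records the values at one point of $n$ densities, of their Hilbert transforms, of their fluxes and of the drift. We define the velocities $v$ and the \emph{residual} $R$ by
$$v_k=j_k/u_k,\qquad R_k(S)=v_k-h_k-b,\qquad 1\le k\le n.$$
For two states we set $|S'-S|_0=|u'-u|+|b'-b|$.

\begin{definition}
A configuration is a smooth map $\bS=(u,h,j,b):Q\to\cO$ such that
$$h_k=H[u_k],\qquad\partial_tu_k+\partial_xj_k=0,\qquad 1\le k\le n,$$
and which is at rest for small $t$, meaning that $u_k=u_0$, $j_k=0$ and $b=-H[u_0]$ there.
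\end{definition}

The residual vanishes at rest. If $R_k(\bS)=0$ on $Q$, then $u_k$ is a smooth positive solution to \eqref{eq:dyson} with drift $b$. We write $\|\bS'-\bS\|_*=\max_k\|u'_k-u_k\|_*+\|b'-b\|_*$.

\begin{definition}
A wave of speed $c\in\R$ is a map $W=(a,H[a],ca,\beta)$, where $a:\T\to\R^n$ and $\beta:\T\to\R$ are smooth and have mean zero. It is admissible at $S$ if $S+W(y)\in\cO$ for all $y\in\T$. An upper semi continuous (usc) function $\Psi:\cO\to[0,\infty)$ is subaveraging if
$$\Psi(S)\le\av{\Psi(S+W)}$$
for every state $S$ and every wave $W$ which is admissible at $S$.
\end{definition}

Along a wave we have
\begin{equation}\label{eq:wave}
R_k(S+W)=R_k(S)+(c-v_k)\frac{a_k}{u_k+a_k}-H[a_k]-\beta,
\end{equation}
where the second term on the right is the increment of $v_k$.

We say that $\Psi:\cO\to[0,\infty)$ is \emph{tame} if, for every $\eps>0$ and every compact $U\subset(\kappa,\infty)^n$, the function $e^{-\eps|S|}\Psi(S)$ is bounded on $\{S: u\in U\}$. The size of the perturbations will be measured with the increasing function
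$$\Phi(r)=r\exp\left(\frac r{\log^{5/2}(e^3+r)}\right),\qquad r\ge0.$$

\begin{lemma}\label{lem:phi}
For every $\delta>0$ there exists $\eta>0$ such that $\|\Phi(|f|)\|_{(1)}\le\eta$ implies $\|f\|_\X\le\delta$.
\end{lemma}

\begin{proof}
Let $r_p=p\log^{5/2}(e+p)$. We claim that $r^p\le(Cr_p)^p\Phi(r)$ for all $r\ge0$ and $p\ge1$. This is clear for $r\le r_p$. If $r=sr_p$ with $s\ge1$, then $\log(e^3+r)\le C\log(e+p)\log(e+s)$, so
$$\log\Phi(r)\ge\frac{ps}{C\log^{5/2}(e+s)}\ge p(\log s-C'),$$
which proves the claim. Hence $\|f\|_\X\le C\sup_{p\ge1}\eta^{1/p}\log^{-1/2}(e+p)$, and this tends to $0$ with $\eta$.
\end{proof}

\subsection{Maximum principles for subaveraging functions}
In this subsection $\Psi$ is a subaveraging function, and we write $S\preceq S'$ when $\Psi(S)\le\Psi(S')$. If $W$ is admissible at $S$, then $S\preceq S+W(y)$ for at least one $y$. We shall use this repeatedly to bound $\Psi$ by its values on $\{R=0\}$. No constant will depend on $\Psi$.

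\begin{lemma}\label{lem:convex}
For fixed $(u,h)$, the function $\Psi$ is convex in $(j,b)$.
\end{lemma}

\begin{proof}
Let $S=(1-\theta)S^0+\theta S^1$ with $S^1-S^0=(0,0,\xi,\xi')$, and let $g$ be smooth with mean zero. We use the wave $(\xi g/c,\xi H[g]/c,\xi g,\xi'g)$ and let $c\to\infty$. Since $\Psi$ is usc, and thus locally bounded, Fatou's lemma gives $\Psi(S)\le\av{\Psi(S+g(S^1-S^0))}$. We conclude in the same way by letting $g$ converge boundedly and almost everywhere to the function equal to $1-\theta$ on an arc of length $2\pi\theta$ and to $-\theta$ elsewhere.
\end{proof}

For $D\ge2$ and $\rho>0$, we say that $u\in\R^n$ is \emph{$(D,\rho)$-separated} if
$$\kappa+\rho/D\le u_k\le D\rho\quad\text{for all }k,\qquad |u_k-u_l|\ge\rho/D\quad\text{for all }k\ne l.$$

\subsubsection{Small residuals}
A weak travelling wave in the drift carries different densities at different mean speeds. This is enough to remove a small residual.

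\begin{lemma}\label{lem:small}
There exists $\delta=\delta(n,D)\in(0,1)$ with the following property. If $u$ is $(D,\rho)$-separated and $|R(S)|\le\delta\rho$, there exists $S'\succeq S$ such that $R(S')=0$ and $|S'-S|_0\le\rho$.
\end{lemma}

\begin{proof}
The map $(u,h,j,b)\mapsto(u/\rho,h/\rho,j/\rho^2,b/\rho)$ sends waves to waves and divides $R$ and $\kappa$ by $\rho$. So we assume that $\rho=1$. The constants below depend only on $n$ and $D$. Let
$$\phi_k(c;u,v)=\frac{c-v_k}{(c-v_k)^2+u_k^2}.$$

\emph{Step 1: one wave.} Let $u$ be $(3D,1)$-separated, let $c\in\R$ and let $\alpha\ge0$ be small. We claim that there exists $S'\succeq S$ whose coordinates $(u,h,v,b)$ differ from those of $S$ by at most $C\alpha$, and such that
\begin{equation}\label{eq:drag}
\Big|R(S')-R(S)+\frac{\alpha^2}2\phi(c;u,v)\Big|\le C\alpha^3.
\end{equation}
Let $s_k=(c-v_k)/u_k$. The operator $s_k-H$ multiplies the amplitude of each non constant harmonic by $(1+s_k^2)^{1/2}$. So we can define a first harmonic $p_k$ and a second harmonic $q_k$ by
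$$(s_k-H)p_k=\cos y,\qquad(s_k-H)q_k=\frac{s_k}{u_k}\big(p_k^2-\av{p_k^2}\big).$$
Their amplitudes are at most $C(1+s_k^2)^{-1/2}$, and $\av{p_k^2}=\frac1{2(1+s_k^2)}$. Take the wave of speed $c$ with $a_k=\alpha p_k+\alpha^2q_k$ and $\beta=\alpha\cos y$. It is admissible for small $\alpha$, and uniformly in $s_k$ we have
$$(c-v_k)\frac{a_k}{u_k+a_k}=s_ka_k-\alpha^2\frac{s_k}{u_k}p_k^2+O(\alpha^3).$$
In particular $v_k$ changes by $O(\alpha)$. By \eqref{eq:wave}, for every $y$,
$$R_k(S+W(y))=R_k(S)-\alpha^2\frac{s_k}{u_k}\av{p_k^2}+O(\alpha^3).$$
Since $\frac{s_k}{u_k}\av{p_k^2}=\frac12\phi_k(c;u,v)$, the claim follows.

\emph{Step 2: all directions are reached.} We claim that there exists $\sigma>0$ such that
$$\sup_{c\in\R}\ \xi\cdot\phi(c;u,v)\ge\sigma$$
for all $(2D,1)$-separated $u$, all $v\in\R^n$ and all $|\xi|=1$. Otherwise we take a sequence $(u^m,v^m,\xi^m)$ for which the supremum is at most $1/m$. After extraction and relabelling, $u^m\to u$ and $\xi^m\to\xi$ with $\xi_1\ne0$. Translating $c$ and extracting again, we may assume that $v^m_1=0$ and that each $v^m_k$ has a limit $v_k\in[-\infty,\infty]$. In the limit, the rational function
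$$g(c)=\sum_{k:\,|v_k|<\infty}\xi_k\frac{c-v_k}{(c-v_k)^2+u_k^2}$$
is non positive on $\R$. But $\int_{-r}^rg\to0$ as $r\to\infty$, so $g=0$. This is impossible: the $u_k$ are positive and distinct, so $g$ has a pole at $iu_1$.

By separation of convex sets, the convex hull of $\{\phi(c;u,v):c\in\R\}$ contains a ball centred at $0$ whose radius depends only on $n$ and $D$. By Carath\'eodory's theorem, we can write
$$R(S)=\sum_{i=0}^n\frac{\alpha_i^2}2\phi(c_i;u,v),\qquad 0\le\alpha_i\le C|R(S)|^{1/2}.$$

\emph{Step 3: iteration.} Let $u$ be $(2D,1)$-separated and let $|R(S)|$ be small. We apply Step 1 successively with the $n+1$ pairs $(c_i,\alpha_i)$. The densities stay $(3D,1)$-separated, and there $\phi$ is Lipschitz in $(u,v)$, uniformly in $c$. So \eqref{eq:drag} gives $S_1\succeq S$, at distance at most $C|R(S)|^{1/2}$ from $S$ in the coordinates $(u,h,v,b)$, with
$$|R(S_1)|\le C|R(S)|^{3/2}\le|R(S)|/4.$$
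We iterate from the state of the lemma. The displacements add up to at most $2C\delta^{1/2}$. For small $\delta$, the states $S\preceq S_1\preceq S_2\preceq\dots$ thus remain $(2D,1)$-separated and converge to some $S'$ with $R(S')=0$ and $|S'-S|_0\le1$. Since $\Psi$ is usc, $S\preceq S'$.
\end{proof}

\subsubsection{Large residuals}
To treat a large residual, we move it to a small region where all the densities are large, so that it becomes small in comparison. We call \emph{profile} a pair $(w,\chi)$ of smooth even functions on $\T$ such that
$$w>0,\qquad\av w=1,\qquad0\le\chi\le1,\qquad\av{w^2\chi}\ge\tfrac12\av{w^2}\ge4.$$
For all $\eta\in(0,1)$ and $M\ge2$, there is a profile such that
\begin{equation}\label{eq:profile}
w\ge1-\eta\ \text{ on }\T,\qquad w\ge M\ \text{ on }\{\chi\ne0\}.
\end{equation}
Indeed, take $w=1-\eta+\eta w_0$, where $w_0\ge0$ is an even bump of mean one, so narrow that $\av{w^2}\ge4M$. Take for $\chi$ a smooth function of $w$ with values in $[0,1]$, equal to $0$ if $w\le M$ and to $1$ if $w\ge2M$. Then $\av{w^2(1-\chi)}\le2M\le\frac12\av{w^2}$.

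\begin{lemma}[Compression]\label{lem:compress}
For each profile $(w,\chi)$ there is a constant $C_w$ with the following property. Let $S\in\cO$ and $0<\tau\le1/4$ satisfy $(1-\tau)u_k\min w>\kappa$ for all $k$, and let $\Lambda=|u|+|h|+|R(S)|$. Then there exist $y\in\T$ and $S'\succeq S$ such that
\begin{gather*}
\left|\frac{u'_k}{w(y)u_k}-1\right|\le\tau\ \text{ for all }k,\qquad|h'-h|\le C_w|u|,\qquad|b'-b|\le C_w\frac\Lambda\tau,\\
|R(S')|\le\chi(y)\Big(|u|+3|h|+\frac12|R(S)|\Big)+\tau|u|.
\end{gather*}
\end{lemma}

\begin{proof}
The constants depend only on the profile. Let $|c|=K\Lambda/\tau$, where $K$ is a large constant. Let $\hat S$ be the state $S$ with $b$ replaced by $b+c(1-\av{1/w})$. By Lemma \ref{lem:convex}, we can choose the sign of $c$ so that $S\preceq\hat S$.

Let $\nu_k=v_k-b=h_k+R_k(S)$ and $\bar r=|u|+3|h|+\frac12|R(S)|$. For $r_k\in[-\bar r,\bar r]$, we define the functions
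$$g_k=h_k+u_kH[w]+r_k\chi,\qquad w_k=w\,\frac{1-\nu_k/c}{1-wg_k/c}.$$
Since $|\nu_k|+\|g_k\|_{C^1}\le C\Lambda$, we have
\begin{equation}\label{eq:wk}
\|w_k-w\|_{C^1}\le C\tau/K.
\end{equation}
We choose $r_k$ so that $\av{w_k}=1$. As $\av w=1$, this is equivalent to
$$\av{\frac{w^2g_k}{1-wg_k/c}}-\frac{\nu_k}{1-\nu_k/c}=0.$$
By parity $\av{w^2H[w]}=0$, so the left side is $r_k\av{w^2\chi}+h_k\av{w^2}-\nu_k+O(\Lambda/K)$. After division by $\av{w^2\chi}$, and for $K$ large, it differs from $r_k$ by at most
$$2|h|+\tfrac14(|h|+|R(S)|)+\tfrac14\Lambda<\bar r.$$
The intermediate value theorem gives a suitable $r_k$.

We now use the wave of speed $b+c$ with $a_k=u_k(w_k-1)$ and $\beta=c(\av{1/w}-1/w)$. For $K$ large, \eqref{eq:wk} gives $|w_k/w-1|\le\tau$, so this wave is admissible at $\hat S$. The coordinates of $\hat S+W$ are
\begin{gather*}
u'_k=u_kw_k,\qquad h'_k=h_k+u_kH[w_k],\qquad b'=b+c-\frac cw,\\
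v'_k=b+c-\frac{c-\nu_k}{w_k}=b'+g_k.
\end{gather*}
Hence $R_k(\hat S+W)=r_k\chi+u_kH[w-w_k]$. By \eqref{eq:wk}, $\|H[w-w_k]\|_\infty\le\tau$ for $K$ large. So all the estimates hold at every $y$, and we pick $y$ such that $\hat S\preceq\hat S+W(y)$.
\end{proof}

\begin{lemma}\label{lem:large}
Let $u$ be $(D,1)$-separated and let $|h|+|R(S)|\le L$ with $L\ge2$. There exists $S'\succeq S$ such that
$$R(S')=0,\qquad|S'-S|_0\le C(n,D)\,L\log^2L.$$
\end{lemma}

\begin{proof}
Let $\eta=1/(6D^2)$. Using $\kappa<u_k\le D$, we check that
\begin{equation}\label{eq:sep}
\big(\rho u_k(1+\theta_k)\big)_k\ \text{ is $(2D,\rho)$-separated if }\rho\ge1-\eta\text{ and }|\theta|\le\eta.
\end{equation}
Let $\delta=\delta(n,2D)$ be given by Lemma \ref{lem:small}, and let
$$m_0=\lceil\log_2L\rceil+1,\qquad\tau=\frac{\min(\eta,\delta)}{4Dm_0}.$$
Starting from $S_0=S$ and $\rho_0=1$, we shall apply Lemma \ref{lem:compress} at most $m_0$ times, with profiles which satisfy \eqref{eq:profile}. Each application gives $y_m$ and $S_{m+1}\succeq S_m$, and we set $\rho_{m+1}=w(y_m)\rho_m$. We stop for good as soon as $\chi(y_m)=0$, so the lemma is only applied when $\rho_m\ge2^m$. Since $|(1\pm\tau)^{m_0}-1|\le\eta$, \eqref{eq:sep} shows that its hypothesis holds each time, and that the densities $u^m$ of $S_m$ are $(2D,\rho_m)$-separated. If we stop because $\chi(y_m)=0$, then
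\begin{equation}\label{eq:done}
|R(S_{m+1})|\le\delta\rho_{m+1},
\end{equation}
because $\tau|u^m|\le2D\tau\rho_m\le4D\tau\rho_{m+1}$.

First we use a fixed profile with $M=2$, as long as $\rho_m<L$. This takes at most $m_0-1$ steps. During this phase $|u^m|\le CL$. Since the $\rho_i$ grow geometrically, we also have
$$|h^m|\le L+C\sum_{i<m}\rho_i\le CL,\qquad\text{and then}\qquad|R(S_{m+1})|\le\tfrac12|R(S_m)|+CL.$$
So all the states of this phase, including the last one, satisfy $\Lambda\le C_1L$, where $C_1\ge1$ depends only on $D$.

If we have not stopped, we reach a state with $\rho_m\ge L$. We then make one more step, with a profile for which $M=4C_1/\delta$. If $\chi(y_m)=0$ we have \eqref{eq:done}. Otherwise $\rho_{m+1}\ge ML$ and $|R(S_{m+1})|\le4C_1L$, so \eqref{eq:done} holds again.

In all cases Lemma \ref{lem:small} applies to the final state, with $\rho\le CL$. In total, $u$ has changed by at most $CL$, and $b$ by at most $Cm_0L/\tau+CL\le CL\log^2L$.
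\end{proof}

\subsubsection{Separation of the densities}
It remains to treat the states in which some densities coincide. This is the case on which the comparison principle rests, and it is the only place where we need unbounded oscillations.

\begin{proposition}\label{prop:key}
There exists a continuous tame function $P:\cO\to[0,\infty)$, which vanishes on $\{R=0\}$ and satisfies $P\ge|u||R|$, with the following property. Let $S\in\cO$ and let $\Psi$ be subaveraging and tame. If
\begin{equation}\label{eq:bdry}
\Psi(S')\le\Phi(|S'-S|_0)\quad\text{whenever }R(S')=0,
\end{equation}
then $\Psi(S)\le P(S)$.
\end{proposition}

\begin{proof}
We fix a compact set $U\subset(\kappa,\infty)^n$ and assume that $u\in U$. The constants may depend on $U$ and $\kappa$. There exists $D$ such that, for every $u\in U$, we can find $\xi\in\R^n$ for which both $u+\xi$ and $u-\xi$ are $(D,1)$-separated. Indeed, a generic small $\xi$ works in a neighbourhood of a given $u$, and $U$ is compact.

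For $0<r<1$, define $\sigma_r$ by
$$\sigma_r(y)+iH[\sigma_r](y)=\frac2{i\pi}\log\frac{1+re^{iy}}{1-re^{iy}}.$$
As $r\to1$, almost everywhere,
$$\sigma_r\to\sigma:=\sign(\sin y),\qquad H[\sigma_r]\to H[\sigma]=\frac2\pi\log\Big|\tan\frac y2\Big|,$$
with $|\sigma_r|\le1$ and $|H[\sigma_r]|\le|H[\sigma]|$. The wave of speed $0$ with $a=\xi\sigma_r$ and $\beta=0$ is admissible at $S$. Since $\Psi$ is tame and $\exp(\eps|H[\sigma]|)$ is integrable for small $\eps$, Fatou's lemma gives
$$\Psi(S)\le\av{\Psi(u+\xi\sigma,\,h+\xi H[\sigma],\,j,\,b)}.$$
For almost every $y$, Lemma \ref{lem:large} applies to the state on the right with $L=L_{|S|}(y)$, where $L_s=C(1+s+|H[\sigma]|)$. By \eqref{eq:bdry},
\begin{equation}\label{eq:G}
\Psi(S)\le G_U(|S|),\qquad G_U(s):=\av{\Phi(CL_s\log^2L_s)}.
\end{equation}
By the choice of $\Phi$, we have $\log\Phi(CL\log^2L)=o(L)$ as $L\to\infty$. So $G_U$ is finite, continuous and non decreasing, and $G_U(s)=O(e^{\eps s})$ for every $\eps>0$.

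We now improve this bound when $\theta=|R(S)|\in(0,1)$. Let $S^0$ and $S^1$ be obtained from $S$ by replacing $j_k$ by
$$j^0_k=u_k(h_k+b)\qquad\text{and}\qquad j^1_k=j^0_k+u_kR_k(S)/\theta.$$
Then $S=(1-\theta)S^0+\theta S^1$ and $|S^1|\le C_U(1+|S|)$, with $C_U\ge1$. The three states have the same $u$ and $b$. So \eqref{eq:bdry} gives $\Psi(S^0)=0$, and \eqref{eq:G} applies to $S^1$. Lemma \ref{lem:convex} yields
$$\Psi(S)\le|R(S)|\,G_U\big(C_U(1+|S|)\big).$$
This also holds if $|R(S)|\ge1$, by \eqref{eq:G}, and if $R(S)=0$, by \eqref{eq:bdry}. Finally we take a locally finite partition of unity $(\zeta_i)$ on $(\kappa,\infty)^n$ with compact supports $U_i$, and we set
\[P(S)=|R(S)|\Big(|u|+\sum_i\zeta_i(u)\,G_{U_i}\big(C_{U_i}(1+|S|)\big)\Big).\qedhere\]
\end{proof}

\subsection{From waves to configurations}
Let $\Psi:Q\times\cO\to[0,\infty)$ be usc. For a configuration $\bS$ and for $z\in Q$ we set
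$$J_\Psi(\bS)=\sup_{t}\av{\Psi(t,\cdot,\bS(t,\cdot))},\qquad\cM\Psi(z,S)=\inf_W\av{\Psi(z,S+W)},$$
where the infimum is over the waves admissible at $S$. We have $0\le\cM\Psi\le\Psi$, since $W=0$ is allowed. Moreover $\cM\Psi$ is usc, because each $W$ is admissible on an open set, on which the average is usc by Fatou's lemma. So the iterates $\cM^m\Psi$ decrease to a usc function $\Psi_\infty\le\Psi$. Passing to the limit in $\cM^{m+1}\Psi(z,S)\le\av{\cM^m\Psi(z,S+W)}$, we see that $\Psi_\infty(z,\cdot)$ is subaveraging. This is the usual way to build rank-one convex envelopes \cite{KS} and plurisubharmonic envelopes \cite{BS}.

\begin{lemma}\label{lem:real}
Assume that $\Psi(t,x,\cdot)$ vanishes at the rest state at $x$, for all $x$ and all small $t$. For every configuration $\bS$ and every $\eps>0$, there is a configuration $\bS'$ such that
$$\|\bS'-\bS\|_*\le\eps,\qquad J_\Psi(\bS')\le J_{\Psi_\infty}(\bS)+\eps.$$
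\end{lemma}

\begin{proof}
If non negative usc functions $f_m$ decrease to $f$ on $Q$, then $\sup_t\av{f_m(t,\cdot)}$ decreases to $\sup_t\av{f(t,\cdot)}$. Indeed these averages are usc in $t$, and $[0,T]$ is compact. In particular $J_{\cM^m\Psi}(\bS)\to J_{\Psi_\infty}(\bS)$. Each $\cM^m\Psi$ satisfies the hypothesis of the lemma. So by induction it is enough to prove the lemma with $\cM\Psi$ in place of $\Psi_\infty$.

By the same observation, there is a continuous function $g$ on $Q$ such that $g(z)>\cM\Psi(z,\bS(z))$ for all $z$ and $\|g\|_{(1)}\le J_{\cM\Psi}(\bS)+\eps/3$. For each $z\in Q$ we choose a wave $W_z$ admissible at $\bS(z)$ and a continuous function $\psi_z$ on $\T$ such that
$$\Psi(z,\bS(z)+W_z(y))<\psi_z(y)\ \text{ for all }y,\qquad\av{\psi_z}<g(z).$$
By upper semi continuity and compactness of $\T$, there are a closed neighbourhood $V_z$ of $z$ and $\delta_z>0$ such that, for $z'\in V_z$, $|E|\le\delta_z$ and $y\in\T$, the point $\bS(z')+W_z(y)+E$ is in $\cO$ and
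\begin{equation}\label{eq:tube}
\Psi(z',\bS(z')+W_z(y)+E)<\psi_z(y),\qquad\av{\psi_z}<g(z').
\end{equation}
Let $t_0>0$ be such that $\Psi(z,\bS(z))=0$ at times smaller than $2t_0$. For such $z$ we take $W_z=0$, and for the other points we take $V_z\subset\{t>t_0\}$.

We cut $Q$ along the lines $x\pm t\in\frac{2\pi}K\Z$. As with the shifted grid of \cite{DLS}, the point is that no time slice lies along the cuts. For a large integer $K$, each cell is contained in some $V_z$. We index the cells by $i$, and we denote by $W_i=(a_i,H[a_i],c_ia_i,\beta_i)$ and $\psi_i$ the corresponding data. Let $\zeta_i:Q\to[0,1]$ be smooth and supported in the relative interior of the $i$-th cell. Given $\eps'>0$, we can arrange that $\sum_i\zeta_i=1$ outside a set whose time slices all have measure at most $\eps'$.

Let $\alpha_i$ be a periodic primitive of $a_i$. For a large integer $\ell$, let $y_i=\ell(x-c_it)$ and
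$$\varphi=\frac1\ell\sum_i\zeta_i\,\alpha_i(y_i),\qquad\bS'=\bS+\Big(\partial_x\varphi,\ H[\partial_x\varphi],\ -\partial_t\varphi,\ \sum_i\zeta_i\,\beta_i(y_i)\Big).$$
The continuity equations are preserved, $\bS'$ is at rest for small $t$, and $\|\bS'-\bS\|_*=O(1/\ell)$. The operator $H\partial_x$ has symbol $|m|$, so for smooth $\zeta$ and every $m\in\Z$,
$$\big\|H[\partial_x(\zeta e^{imx})]-|m|\zeta e^{imx}\big\|_\infty\le\sum_{l\in\Z}|l||\hat\zeta(l)|.$$
Expanding $\alpha_i$ in Fourier series, we obtain
$$\bS'=\bS+\sum_i\zeta_iW_i(y_i)+O(1/\ell)\quad\text{uniformly on }Q.$$
Since $\cO$ is convex, for large $\ell$ the map $\bS'$ takes its values in a compact subset of $\cO$ which does not depend on $\eps'$. So $\bS'$ is a configuration, and $\Psi(\cdot,\bS')\le C$ with $C$ independent of $\eps'$. By \eqref{eq:tube}, for large $\ell$ and all $t$,
$$\av{\Psi(t,\cdot,\bS'(t,\cdot))}\le C\eps'+\sum_i\av{\zeta_i(t,\cdot)\,\psi_i(y_i)}.$$
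As $\ell\to\infty$, the last sum converges uniformly in $t$ to $\sum_i\av{\zeta_i(t,\cdot)}\av{\psi_i}\le\av{g(t,\cdot)}$. We choose $\eps'$ small and then $\ell$ large.
\end{proof}

We can now state the perturbation result that will be iterated. The function $P$ is the one of Proposition \ref{prop:key}.

\begin{proposition}\label{prop:step}
Let $\bS$ be a configuration, let $1\le k\le n$ and let $\eps>0$. Let $P':\cO\to[0,\infty)$ be continuous, tame and equal to $0$ on $\{R=0\}$. There exists a configuration $\bS'$ such that
\begin{gather*}
R_k(\bS')=0,\qquad J_{P'}(\bS')\le\eps,\qquad\|\bS'-\bS\|_*\le\eps,\\
\big\|\Phi(|\bS'-\bS|_0)\big\|_{(1)}\le J_P(\bS)+\eps.
\end{gather*}
\end{proposition}

\begin{proof}
Let $\Pi S$ be the state $S$ with $b$ replaced by $b+R_k(S)$. The map $\Pi$ preserves configurations, it satisfies $R_k\circ\Pi=0$ and $|\Pi S|\le(1+1/\kappa)|S|$, and it is the identity on $\{R=0\}$. For $K>0$, let
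$$\Psi(z,S)=\Phi(|\Pi S-\bS(z)|_0)+K\big(P'(\Pi S)+|R(S)|\big).$$
This function is continuous, is tame for each $z$, and satisfies the hypothesis of Lemma \ref{lem:real}. Since $\Psi_\infty\le\Psi$, Proposition \ref{prop:key} applies to $\Psi_\infty(z,\cdot)$ at the state $\bS(z)$. So $J_{\Psi_\infty}(\bS)\le J_P(\bS)$, whatever the value of $K$.

Lemma \ref{lem:real} gives $\bS''$ with $\|\bS''-\bS\|_*\le\eps/2$ and $J_\Psi(\bS'')\le J_P(\bS)+\eps$. Let $\bS'=\Pi\bS''$. The first and the last conclusions hold. Moreover $J_{P'}(\bS')$ and $\|R_k(\bS'')\|_{(1)}$ are at most $(J_P(\bS)+\eps)/K$, and $\|\bS'-\bS''\|_*\le2\pi\|R_k(\bS'')\|_{(1)}$. The two other conclusions follow for $K$ large.
\end{proof}

\section{Non-convergence of the system of particles}

\subsection{The main result}

\begin{theorem}[Non-uniqueness and non-convergence]\label{th:main}
Let $T>0$, let $u_0$ be a smooth positive probability density, and fix deterministic initial positions which satisfy \eqref{eq:init}. Let $\nu^1,\dots,\nu^n\in C([0,T],\mesT)$ be paths which start from $u_0$, and let $\eps>0$.

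Then there exist a drift $b\in\X$, a constant $\kappa>0$ and a set $\mathcal U\subset\X$ of solutions to \eqref{eq:dyson} with the following properties.
\begin{enumerate}
\item The set $\mathcal U$ has the cardinality of the continuum, and every $u\in\mathcal U$ satisfies $u\ge\kappa$.
\item For every $1\le k\le n$, there exists $u\in\mathcal U$ such that $d(u,\nu^k)\le\eps$.
\item For every $N$, the system \eqref{eq:sde} has a solution which is unique in law. For every $u\in\mathcal U$,
$$\liminf_{N\to\infty}\ \E_b[d(\mu_N,u)]=0.$$
In particular, $(\mu_N)_N$ does not converge in law in $C([0,T],\mesT)$.
\item For every $u\in\mathcal U$, there are smooth drifts which converge to $b$ in $\X$, and for which \eqref{eq:dyson} has smooth positive solutions which converge to $u$ in $\X$.
\end{enumerate}
\end{theorem}

At each stage of the proof, one of the densities solves the equation exactly, so that the particles follow it for some large $N$. All the later corrections oscillate too fast to be felt by this number of particles. We then change the density which is favoured.

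\subsection{Proof of Theorem \ref{th:main}}

\subsubsection{Set up}
We mollify each $\nu^k$ in time, convolve it in space with a Poisson kernel, and interpolate the result with $u_0$ on a short initial interval. This gives smooth positive probability densities $u_k$, equal to $u_0$ for small $t$, such that $d(u_k,\nu^k)\le\eps/2$. We fix $0<\kappa<\min_k\min_Qu_k$. With the fluxes $j_k(t,x)=-\int_0^x\partial_tu_k(t,y)dy$ and the drift $-H[u_0]$, we get a configuration $\bS_0$.

At stage $m$ the densities are indexed by the set of words $I_m=\{1,\dots,n\}\times\{0,1\}^m$. Let $P_m$ be the function of Proposition \ref{prop:key} for $n2^m$ densities. Given a state $S$ indexed by $I_m$, let $\iota S$ be the state indexed by $I_{m+1}$ with the same drift, in which the words $k0$ and $k1$ both carry $(u_k,h_k,j_k)$. The function $P_{m+1}\circ\iota$ is continuous and tame, and it vanishes on $\{R=0\}$.

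We choose words $k_m\in I_m$ so that every word of $\bigcup_lI_l$ is a prefix of infinitely many $k_m$. We fix a smooth $\vartheta:[0,T]\to[0,1]$ which vanishes near $0$ and satisfies $\vartheta(T)=1$. By Lemma \ref{lem:phi}, there are $0<\eta_m\le2^{-m-2}$ such that
\begin{equation}\label{eq:eta}
\|\Phi(|f|)\|_{(1)}\le3\eta_m\quad\Longrightarrow\quad\|f\|_\X\le2^{-m-2}.
\end{equation}
We set $\eps_0=\min(\eta_0,\eps/8)$.

\subsubsection{Construction of the configurations}
Suppose that $\bS_m$ and $\eps_m$ are given. Let $\bS'_m$ be given by Proposition \ref{prop:step} applied to $\bS_m$, with $k=k_m$, $\eps=\eps_m$ and $P'=P_{m+1}\circ\iota$. We call $b_m$ its drift and $\bar u_m$ its density of index $k_m$. Then $\bar u_m$ is a smooth positive solution to \eqref{eq:dyson} with drift $b_m$. By Proposition \ref{prop:smooth} and then Proposition \ref{prop:weak}, there exist $N_m>m$ and $\delta_m>0$ such that, for $b\in\X$,
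\begin{equation}\label{eq:follow}
\|b-b_m\|_\X\le1\ \text{ and }\ \|b-b_m\|_*\le\delta_m\quad\Longrightarrow\quad\E_b[d(\mu_{N_m},\bar u_m)]\le2^{-m}.
\end{equation}

We define $\bS_{m+1}$ from $\iota\bS'_m$ by adding
$$s_m\big(\vartheta(t)\cos x,\ \vartheta(t)\sin x,\ -\vartheta'(t)\sin x\big)$$
to $(u_k,h_k,j_k)$ for every word $k\in I_{m+1}$ which ends with $1$. We take $0<s_m\le\eps_m$ so small that $\bS_{m+1}$ is a configuration and
\begin{equation}\label{eq:pot}
J_{P_{m+1}}(\bS_{m+1})\le2\eps_m.
\end{equation}
Finally we set $\eps_{m+1}=\min(\eta_{m+1},\delta_m/2,s_m/20)$. In particular $\eps_{m+1}\le\eps_m/20$.

\subsubsection{Passage to the limit}
For an infinite word $\omega\in\{1,\dots,n\}\times\{0,1\}^\N$, let $u^\omega_m$ be the density of $\bS_m$ indexed by the prefix of $\omega$ in $I_m$. For $m\ge1$, Proposition \ref{prop:step} and \eqref{eq:pot} give
$$\|\Phi(|\bS'_m-\bS_m|_0)\|_{(1)}\le2\eps_{m-1}+\eps_m\le3\eta_{m-1}.$$
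By \eqref{eq:eta}, and since $s_m\le2^{-m-2}$, we deduce that
\begin{equation}\label{eq:cauchy}
\|b_m-b_{m-1}\|_\X\le2^{-m},\qquad\|u^\omega_{m+1}-u^\omega_m\|_\X\le2^{-m},\qquad m\ge1.
\end{equation}
So $b_m\to b$ and $u^\omega_m\to u^\omega$ in $\X$. Each $u^\omega$ is a path of probability densities, with $u^\omega\ge\kappa$ and $u^\omega(0,\cdot)=u_0$. Summing the bounds in the weak norm, we also get
\begin{equation}\label{eq:weaksum}
\|b-b_m\|_*\le2\eps_{m+1}\le\delta_m,\qquad\|u^\omega-u^\omega_m\|_*\le4\eps_m,\qquad m\ge0.
\end{equation}

Since $P_m\ge|u||R|$, \eqref{eq:pot} shows that the flux of $u^\omega_m$ differs from $u^\omega_m(H[u^\omega_m]+b_{m-1})$ by at most $2\eps_{m-1}$ in the norm $\|\cdot\|_{(1)}$. As $H$ is bounded on $L^2$, this flux converges to $u^\omega(H[u^\omega]+b)$ in the same norm. Hence every $u^\omega$ solves \eqref{eq:dyson} with the drift $b$. Let $\mathcal U$ be the set of all the $u^\omega$.

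\subsubsection{Conclusion of the proof}
If $\omega$ and $\omega'$ have the same prefix in $I_m$ but not in $I_{m+1}$, then $\|u^\omega_{m+1}-u^{\omega'}_{m+1}\|_*=s_m$. By \eqref{eq:weaksum},
$$\|u^\omega-u^{\omega'}\|_*\ge s_m-8\eps_{m+1}>0.$$
This proves (1). If $\omega$ begins with $k$, then $d(u^\omega,\nu^k)\le4\eps_0+\eps/2\le\eps$, which proves (2).

Now fix $\omega$. For every $l\ge1$, choose $m_l\ge l$ such that $k_{m_l}$ and $\omega$ have the same prefix in $I_l$. We have $\bar u_{m_l}=u^{\omega'}_{m_l+1}$, where $\omega'$ is $k_{m_l}$ followed by zeros, and $u^{\omega'}_l=u^\omega_l$. So \eqref{eq:cauchy} gives $\|\bar u_{m_l}-u^\omega\|_\X\le2^{2-l}$. This proves (4), with the drifts $b_{m_l}$.

Finally, by \eqref{eq:cauchy} and \eqref{eq:weaksum}, the drift $b$ satisfies the conditions of \eqref{eq:follow} for every $m$. Hence
$$\E_b[d(\mu_{N_{m_l}},u^\omega)]\le2^{-m_l}+d(\bar u_{m_l},u^\omega)\underset{l\to\infty}{\longrightarrow}0.$$
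Together with Proposition \ref{prop:wp}, this proves (3).\qed

\section{Consequences for the Dyson equation on the circle}

\subsection{Comparison principle and stability}
Let $u$ be a smooth positive solution to \eqref{eq:dyson} with a smooth drift. Define $F$ by $\partial_xF=u$, $\partial_tF=-u(H[u]+b)$ and $F(0,0)=0$. Then $F$ is a classical solution of the primitive equation
$$\partial_tF+\partial_xF\,\big(H[\partial_xF]+b\big)=0,$$
which for $b=0$ is, up to normalization, the equation studied in \cite{BP}. Along the approximations of Theorem \ref{th:main} (4), these primitives have the same initial value. They converge uniformly, because the densities and the fluxes converge in the norm $\|\cdot\|_{(1)}$.

Consider any notion of solution for drifts in $\X$ which includes the classical solutions, and which is stable when the drifts converge in $\X$ and the primitives converge uniformly. It must accept all the elements of $\mathcal U$, so it cannot satisfy a comparison principle. In this sense the comparison principle and the uniqueness theorem of \cite[Theorems 3.6 and 3.8]{BP} cannot be extended to drifts in $\X$. By Theorem \ref{th:main} (3), neither can the convergence result \cite[Theorem 4.8]{BP}. A smallness assumption in $\X$ does not help, even at equilibrium.

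\begin{corollary}
Let $u_0=1$, fix initial positions which satisfy \eqref{eq:init}, and let $0<\eps<1$. There exist $b$ and a set of solutions $\mathcal U$ which satisfy (1), (3) and (4) of Theorem \ref{th:main} with $\kappa=1-\eps$, and such that $\|b\|_\X\le\eps$ and $\|u-1\|_\X\le\eps$ for all $u\in\mathcal U$.
\end{corollary}

\begin{proof}
We run the same construction with $n=1$, from the configuration $\bS_0$ which is at rest at all times. In the choice of $\eta_m$ we replace $2^{-m-2}$ by $\eps2^{-m-3}$. Since $J_{P_0}(\bS_0)=0$, the first step is now small as well. So \eqref{eq:cauchy} holds for all $m\ge0$, with $b_{-1}=0$ and with $\eps2^{-m-1}$ on the right side.
\end{proof}

\begin{remark}\label{rem:transport}
The non-uniqueness is caused by the interaction. Let $b\in\X$, and let $u,u'\in\X$ be positive solutions of $\partial_tu+\partial_x(bu)=0$ with the same initial density. Let $f$ be the periodic function such that $\partial_xf=u-u'$, $\partial_tf=-b(u-u')$ and $f(0,\cdot)=0$. Then $\partial_tf+b\,\partial_xf=0$, and $f^2\in W^{1,2}(Q)$ can be used as a test function in the equation for $u$. So $\av{f^2u}$ is constant in time, which gives $f=0$ and $u=u'$.
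\end{remark}

\subsection{Uniqueness for drifts with vanishing mean oscillation}
We end with a positive result for solutions which are bounded from below, as ours are. Recall that VMO is the closure of the trigonometric polynomials in $\mathrm{BMO}(\T)$, where we include the mean in the norm. We use two classical facts, see \cite[Chapter VI]{garnett}. By the John--Nirenberg inequality, $\|\psi\|_{L^p}\le Cp\|\psi\|_{\mathrm{BMO}}$, so that $C([0,T],\mathrm{VMO})\subset\X$. By Fefferman's theorem, every $\psi\in\mathrm{BMO}$ can be written $\psi=\psi_1+H[\psi_2]$ with $\|\psi_1\|_\infty+\|\psi_2\|_\infty\le C\|\psi\|_{\mathrm{BMO}}$.

The proof is an estimate of the free entropy of the difference of two solutions, as in the modulated energy method \cite{duerinckx}. We combine it with Cotlar's identity, which is used in \cite{BP,pesce} for a single solution.

\begin{proposition}\label{prop:vmo}
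Let $b\in C([0,T],\mathrm{VMO})$. If a solution $u$ to \eqref{eq:dyson} satisfies $u\ge\kappa$ for some $\kappa>0$, then it is the only solution.
\end{proposition}

\begin{proof}
Let $u'$ be another solution. We set $f=u-u'$, $g=H[f]$, $\bar u=(u+u')/2$ and $E(t)=\sum_{m\ge1}|\hat f(t,m)|^2/m$. The difference of the two fluxes is $\bar ug+(H[\bar u]+b)f\in C([0,T],L^2(\T))$. Hence
$$E'=-\av{\bar ug^2+H[\bar u]fg+bfg}.$$
The function $(f+ig)^2$ has only positive frequencies, so $2H[fg]=g^2-f^2$. Thus
\begin{equation}\label{eq:cotlar}
\av{H[\psi]fg}=\tfrac12\av{\psi(f^2-g^2)}\quad\text{for all }\psi\in L^2(\T).
\end{equation}
Taking $\psi=\bar u$ and using $\bar u\ge\kappa/2$, we obtain
$$E'=-\frac12\av{\bar u(f^2+g^2)}-\av{bfg}\le-\frac\kappa4\av{f^2+g^2}-\av{bfg}.$$
Let $b_K$ be the Fej\'er mean of order $K$ of $b$ in $x$. By Fefferman's theorem and \eqref{eq:cotlar},
$$|\av{(b-b_K)fg}|\le C\|b-b_K\|_{\mathrm{BMO}}\av{f^2+g^2}.$$
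The set $\{b(t,\cdot):0\le t\le T\}$ is compact in VMO, so we can fix $K$ such that $C\|b-b_K\|_{\mathrm{BMO}}\le\kappa/4$ for all $t$. Finally $fg=\frac12\operatorname{Im}(f+ig)^2$ has mean zero, and for $l\ge1$,
$$|\widehat{fg}(l)|\le\sum_{0<m<l}|\hat f(m)||\hat f(l-m)|\le lE.$$
So $E'\le|\av{b_Kfg}|\le C(K,b)E$. Since $E(0)=0$, Gronwall's lemma gives $u=u'$.
\end{proof}

\begin{remark}
Membership in VMO is not a condition on the size of $b$ alone. So Theorem \ref{th:main} and Proposition \ref{prop:vmo} do not identify a threshold of integrability. They show that no bound $\|b\|_{(p)}=O(p^\alpha)$ with $\alpha>1$ ensures uniqueness, while uniqueness holds in a class of possibly unbounded drifts with $\alpha=1$. We do not know whether the logarithms can be removed from Theorem \ref{th:main}.
\end{remark}

\end{document}
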